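# Convergence of constraint breeding in finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreton (2019) proposed that Harmonic Grammar weights are the sizes of populations of constraint copies which breed after each error. He proved convergence for an idealization with real-valued weights and no mutation (Winnow-MaxEnt). Here convergence is proved for the random, integer-valued process, with mutation, occasional recombination, and an adaptive teacher. The data must be separable with a margin, the learning and variation rates must be small relative to that margin, the needed constraints must be reachable by mutation, and the population must exceed an explicit size. A growing population then makes $O(\log\log T)$ errors in $T$ trials with high probability. A fixed population has a long-run error rate exponentially small in its total weight. Both rates have nearly matching lower bounds under random presentation. With uniform mutation among $n$ constraints and margin $A\le 1/2$, a fixed population of $O(n/A^2)$ suffices. Against an adaptive teacher, and for learning rates up to $A$, this size is optimal to within a logarithmic factor. Without mutation, even $n^{\Omega(1/A)}$ initial copies of each constraint can fail.

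## 1 Introduction

This paper addresses two questions left open by the analysis of constraint breeding in Moreton (2019). The first is whether the breeder itself learns. Moreton's main result (his Proposition 3) says that the mean relative harmony gap on error trials comes within any chosen tolerance of the best attainable margin. It is proved for Winnow-MaxEnt, a relative of Winnow (Littlestone, 1988) in which every constraint is present from the start and every weight changes by exactly its expected amount. In the breeder, a needed constraint may be absent at first, and it may die out by chance. The second question is how many errors the learner makes in $T$ trials. No such bound is given there, even for the idealization.

Both questions are answered by crediting each needed constraint with its own copies and with a discounted share of the constraints that can mutate into it. A negative power of this credit obeys Winnow's lower bound in expectation, with no loss from sampling noise. The model (§§2, 3) has a margin $A$, a learning rate $\eta\le1$, an overhead $\theta$ fixed by the learning and variation rates, and a number $\rho$ that measures how easily mutation reaches the needed constraints. When $\theta<A$, $\rho>0$, and the population is large enough, the following hold (§4).

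- Moreton's guarantee is true of the breeder, for growing and for fixed populations (Propositions 3 and 5). The initial population may consist of clones of one useless constraint.
- With high probability, a growing population makes at most $(\log\log T)/(\eta(A-\theta))+O(1)$ errors. Under random presentation, with $A$ the optimal margin, it makes at least $(1-o(1))(\log\log T)/(\eta(A+\theta))$ (Propositions 3 and 4). These bounds also apply to Winnow-MaxEnt.
- A fixed population of total weight $W$, choosing among at most $k$ candidates, has long-run error rate at most $ke^{-(A-\theta)W}$. Under random presentation, its current grammar comes close to that margin on *every* pair, on all but an exponentially small fraction of trials (Proposition 6).

The conditions on mutation and population size are then shown to be needed (§5), and §6 compares the results with earlier work.

## 2 Weights, trials, and teachers

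There are $n$ constraints $C_1,\dots,C_n$. The learner holds $N_i$ copies (micro-constraints) of $C_i$, each of weight $\zeta>0$. We write $N=\sum_iN_i$, $w_i=\zeta N_i$, and $W=\zeta N$.

A trial presents one winner and between $1$ and $k-1$ losers. Each loser is described by the vector $\mathbf d$ of winner-minus-loser scores. We measure scores in units of the largest difference $d_{\max}$, so that $\mathbf d\in[-1,1]^n$ and Moreton's learning rate $\epsilon$ corresponds to $\eta=d_{\max}\log(1+\epsilon)$. The learner responds by the Maximum Entropy rule:

$$\Pr(\text{loser }\mathbf d)=\frac{e^{-\mathbf w\cdot\mathbf d}}{1+\sum_{\mathbf d'}e^{-\mathbf w\cdot\mathbf d'}}\le e^{-\mathbf w\cdot\mathbf d}.\tag{1}$$

The *gap* of a pair is $\mathbf w\cdot\mathbf d$, and its *relative gap* is $a=\mathbf w\cdot\mathbf d/W$ (zero if $W=0$).

The teacher may choose each trial using the whole history, including the current population. The data have *margin* $A>0$ if there is a probability vector $\boldsymbol\mu$ such that

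$$\boldsymbol\mu\cdot\mathbf d\ge A\quad\text{for every }\mathbf d\text{ that can be presented.}\tag{2}$$

Constraints with $\mu_i>0$ are called *targets*. A *random teacher* draws trials independently from a finite list, each with probability at least $p>0$. For a random teacher we always take $A$ to be the largest possible margin, Moreton's $A_{\max}$.

Only errors change the population. Since the error probability is always at least $1/(1+e^W)$, there are almost surely infinitely many errors. We number them $t=0,1,\dots$. Error $t$ is made by a population of size $N(t)$, which picks a loser $\mathbf d(t)$ with relative gap $a(t)$. The number of errors in the first $T$ trials is $M(T)$.

## 3 The breeding algorithm

After an error on $\mathbf d$, a copy of $C_j$ has fitness $e^{\eta d_j}$. The mean fitness is $Z=\sum_jN_je^{\eta d_j}/N$ (taken to be $1$ if $N=0$). It satisfies

$$Z\le\cosh\eta+a\sinh\eta\le e^{\eta a+\eta^2/2}.\tag{3}$$

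The first step is convexity. The second is Hoeffding's (1963) lemma for a $\pm1$ variable with mean $a$.

The old generation is replaced in one of two ways.

- **Growing population** (the rule of Moreton 2019, §2). Each copy of $C_j$ has $\lfloor e^{\eta d_j}\rfloor$ offspring and, independently, one more with probability $e^{\eta d_j}-\lfloor e^{\eta d_j}\rfloor$.
- **Fixed population** (Wright–Fisher sampling, one way to hold $N$ constant). Each of $N$ offspring independently picks a parent with probability proportional to fitness.

Variation is governed by rates $0<m\le u<1$ and a stochastic matrix $Q$. Independently, each offspring of a copy of $C_j$ is one of three things:

- with probability $1-u$, a faithful copy;
- with probability $m$, a mutant drawn from $Q(j,\cdot)$;
- with probability $u-m$, a recombinant, whose type may be set by any rule that depends only on what has happened so far.

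The *overhead* is

$$\theta=\frac\eta2+\frac1\eta\log\frac1{1-u}.\tag{4}$$

Throughout §§3–4 we assume $0<\eta\le1$ and $\theta<A$. Then $m\le u\le\eta\theta<\eta$, so the number $s=m/(13\eta)$ lies in $(0,1)$.

To measure accessibility, let $H$ be the number of steps that the Markov chain $Q$ takes to reach $i$ from $j$, and put

$$h_i(j)=\mathbb E\,s^H,\qquad f_i(j)=\sum_lQ(j,l)h_i(l),\qquad \rho=\min_{i\text{ a target}}\ \min_jf_i(j).$$

Thus $h_i(i)=1$, and $h_i(j)=sf_i(j)$ for $j\ne i$. We assume $\rho>0$, i.e., that every target can be reached from every constraint. Under *uniform mutation*, $Q(j,l)=1/n$, we have $\rho\ge1/n$. If every target can be reached from everywhere in at most $\ell$ mutations, each of $Q$-probability at least $q$, then $\rho\ge(qs)^\ell$.

The *credit* of a target $C_i$ is $\varphi_i=\sum_jh_i(j)N_j$, a discounted analogue of Fisher's (1930) reproductive value. It satisfies

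$$\max(N_i,\ s\rho N)\le\varphi_i\le N.\tag{5}$$

Let $\kappa=\min_i\varphi_i(0)/N(0)$, where $i$ ranges over the targets. Then $\kappa\ge s\rho$ for every initial population, and $\kappa\ge1/n$ if all constraints start with equal counts.

## 4 Convergence of the breeder

Like the proofs of Littlestone (1988) and Moreton (2019), ours traps the total weight between a lower and an upper bound. The difficulty lies in the lower bound, because their quantity $\sum_i\mu_i\log w_i$ is $-\infty$ whenever a target is absent.

We make repeated use of Ville's (1939) inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

### 4.1 Consequences of the breeding rule

**Proposition 1** (by a standard method; cf. Chao and Strawderman 1972). *Let $S$ be a sum of independent $[0,1]$-valued variables, with mean $\nu>0$. For every integer $r\ge1$, $\mathbb E(S+r)^{-r}\le\nu^{-r}$.*

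*Proof.* For $v\in(0,1]$ and $x\in[0,1]$, convexity gives $v^x\le1-x(1-v)$. Hence $\mathbb E\,v^S\le e^{-\nu(1-v)}$. By the beta integral,

$$(S+r)^{-r}\le\frac1{(S+1)\cdots(S+r)}=\frac1{(r-1)!}\int_0^1v^S(1-v)^{r-1}\,dv.$$

Take expectations and set $y=1-v$. The result is at most $\frac1{(r-1)!}\int_0^\infty e^{-\nu y}y^{r-1}\,dy=\nu^{-r}$. □

For an integer $r\ge1$, define

$$\Phi=\prod_i(\varphi_i+r)^{\mu_i},\qquad N^*=\frac{15r}{m\rho}.$$

**Proposition 2** (replacing Moreton's Proposition 1). *Suppose that a population with $N\ge N^*$ breeds after an error on $\mathbf d$, changing $\Phi$ to $\Phi'$. Let $c=1$ for a growing population and $c=Z$ for a fixed one. Conditionally on everything before breeding,*

$$\mathbb E\left(\frac{\Phi}{\Phi'}\right)^r\le\left(\frac{c\,e^{-\eta\boldsymbol\mu\cdot\mathbf d}}{1-u}\right)^r.\tag{6}$$

*Proof.* Fix a target $i$. Give each potential offspring the value $h_i(l)$ if it is born as a faithful copy or mutant of type $l$, and the value $0$ otherwise. These values are independent and lie in $[0,1]$. Their sum $S_i$ is at most the new credit $\varphi_i'$, and

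$$c\,\mathbb ES_i=\sum_jN_je^{\eta d_j}\big[(1-u)h_i(j)+mf_i(j)\big].\tag{7}$$

We claim that for every $j$,

$$e^{\eta d_j}\big[(1-u)h_i(j)+mf_i(j)\big]-(1-u)e^{\eta d_i}h_i(j)\ge\tfrac12m\rho e^{-\eta}.\tag{8}$$

For $j=i$, the left-hand side is $me^{\eta d_i}f_i(i)\ge m\rho e^{-\eta}$. For $j\neq i$, we have $h_i(j)=sf_i(j)$ and $e^{\eta d_i}\le e^{2\eta}e^{\eta d_j}$. The left-hand side is therefore at least

$$e^{\eta d_j}f_i(j)\big[m-s(e^{2\eta}-1)\big].$$

Since $\eta\le1$, we have $e^{2\eta}-1\le(e^2-1)\eta<6.5\eta$, so the bracket is at least $m/2$. This proves Inequality 8.

Because $N\ge N^*$ and $e^{2\eta}<7.5$, we have $\frac12m\rho e^{-\eta}N\ge re^\eta$. Summing Inequality 8 with weights $N_j$ now gives

$$c\,\mathbb ES_i\ge(1-u)e^{\eta d_i}(\varphi_i+r).$$

By Proposition 1,

$$\mathbb E\left(\frac{\varphi_i+r}{\varphi_i'+r}\right)^r\le\left(\frac{c\,e^{-\eta d_i}}{1-u}\right)^r.$$

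Hölder's inequality with exponents $1/\mu_i$ combines these bounds into Inequality 6. No independence between targets is needed. □

### 4.2 Performance of a growing population

Put $\lambda=\eta A+\log(1-u)$, so that $\lambda-\eta^2/2=\eta(A-\theta)>0$.

**Proposition 3** (extending Moreton's Proposition 3). *Let the data have margin $A$, and let the population be growing, with $\kappa N(0)\ge3N^*$. Put $V=r+\log(3/\kappa)$ and $L_T=r+\log(kT(T+1))$. For any teacher, with probability at least $1-4e^{-r}$, the following hold for all $t,T\ge1$ at once:*

$$N(t)\ge\tfrac13\kappa N(0)e^{\lambda t},\tag{9}$$

$$\frac1t\sum_{\tau=0}^{t-1}a(\tau)\ge A-\theta-\frac V{\eta t},\tag{10}$$

$$M(T)\le\frac{\log L_T+V+\log\big(1+\frac3{\eta W(0)}\big)}{\eta(A-\theta)}.\tag{11}$$

*Proof.* We exclude four events, each of probability at most $e^{-r}$.

First, let $\sigma$ be the first $t$ with $N(t)<N^*$. By Proposition 2 and Inequality 2, the process $(\Phi(0)e^{\lambda t}/\Phi(t))^r$, stopped at $\sigma$, is a supermartingale. Exclude the event that it reaches $e^r$. Then for every finite $t\le\sigma$,

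$$N(t)+r\ge\Phi(t)\ge\Phi(0)e^{\lambda t-1}\ge\kappa N(0)e^{\lambda t-1}.$$

Now $r\le N^*/15\le\kappa N(0)/45$, and $1/e-1/45>1/3$. So Inequality 9 holds for these $t$. Its right-hand side is at least $N^*$, which forces $\sigma=\infty$.

Second, $N(t)/\big(N(0)\prod_{\tau<t}Z(\tau)\big)$ is a martingale. Exclude the event that it reaches $e^r$. By Inequality 3,

$$\log N(t)\le\log N(0)+r+\eta\sum_{\tau<t}a(\tau)+t\eta^2/2.$$

Comparison with Inequality 9 gives Inequality 10.

Third, let $g(t)=a(t)W(t)$ be the gap at error $t$, and put

$$\Gamma_t=\max(1,g(0),\dots,g(t-1)),\qquad Y_t=\frac{W(t)/\Gamma_t+3/\eta}{\cosh^t\eta}.$$

Given the history through error $t$, the number $\Gamma_{t+1}$ is known. By Inequality 3, the conditional mean of $W(t+1)$ is at most $W(t)\cosh\eta+g(t)\sinh\eta$. The conditional mean of $W(t+1)/\Gamma_{t+1}$ is therefore at most $(W(t)/\Gamma_t)\cosh\eta+\sinh\eta$. For $\eta\le1$ we have $\sinh\eta\le3\eta/2\le(3/\eta)(\cosh\eta-1)$. Hence $Y_t$ is a supermartingale. Exclude the event that it reaches $e^rY_0$. Then

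$$W(t)\le e^r\,\Gamma_t\,e^{t\eta^2/2}\big(W(0)+3/\eta\big).\tag{12}$$

Fourth, by Inequality 1, the chance that trial $T$ yields an error with gap above $L_T$ is at most $ke^{-L_T}=e^{-r}/(T(T+1))$. These chances sum to $e^{-r}$. Exclude the event that any such error occurs. Then $\Gamma_{M(T)}\le L_T$ for all $T$.

Setting $t=M(T)$ in Inequalities 9 and 12 and taking logarithms yields Inequality 11. □

Inequalities 11 and 12 also limit the population explosion. On the same event, the population after $T$ trials is $O\big((\log T)^{1+\eta/(2(A-\theta))}\big)$.

The proof covers Winnow-MaxEnt itself, whose weights are multiplied by exactly $e^{\eta d_i}$. Take $u=0$, so that $\theta=\eta/2$, and let $\kappa=\min_iw_i(0)/W(0)$. Then

$$W(t)\ge\prod_iw_i(t)^{\mu_i}\ge\kappa W(0)e^{\eta At},$$

the second process in the proof is constant, and $Y_t$ is nonincreasing. Only the fourth event has to be excluded. So Inequality 10 holds surely with $V=\log(1/\kappa)$. Inequality 11 holds with that $V$ and with probability at least $1-e^{-r}$, for every $r$.

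The doubly logarithmic rate cannot be improved.

**Proposition 4.** *With a random teacher, both a growing population and Winnow-MaxEnt almost surely satisfy*

$$\liminf_{T\to\infty}\frac{M(T)}{\log\log T}\ge\frac1{\eta(A+\eta/2)}.$$

*Proof.* Since $A$ is the largest possible margin, some listed pair has gap at most $AW$, whatever the weights are. So on every trial

$$\Pr(\text{error})\ge\frac p{1+e^{AW}}\ge\frac p2e^{-AW}.\tag{13}$$

By Inequality 1, an error with gap above $AW+x$ has probability at most $ke^{-AW-x}$. Between updates, trials are independent and identically distributed. Hence, given the population that will make error $t$,

$$\Pr\big(g(t)>AW(t)+x\big)\le(2k/p)e^{-x}.$$

The conditional mean of $g(t)$ is thus at most $AW(t)+1+\log(2k/p)$.

Put $\Lambda=\cosh\eta+A\sinh\eta>1$. By Inequality 3, $\mathbb EW(t+1)\le\Lambda\,\mathbb EW(t)+O(1)$, so $\mathbb EW(t)=O(\Lambda^t)$. By Inequality 13, the wait for error $t$ has conditional mean at most $(2/p)e^{AW(t)}$. Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $t$, we have $W(t)\le t^2\Lambda^t$ and the wait is at most $t^2(2/p)e^{AW(t)}$.

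The trial $T_t$ on which error $t$ occurs therefore satisfies $\log\log T_t\le t\log\Lambda+O(\log t)$. Finally, $T<T_{M(T)}$, and $\log\Lambda\le\eta A+\eta^2/2$ by Inequality 3. □

### 4.3 Performance of a fixed population

A fixed population cannot die out, and it needs no assumption about its initial composition.

**Proposition 5** (extending Moreton's Proposition 3). *Let the population be fixed, with $N\ge15/(m\rho)$. For any teacher and any initial population, there is a random variable $\xi\ge0$ with $\Pr(\xi>x)\le e^{-x}$ such that, for all $t$,*

$$\sum_{\tau=0}^{t-1}a(\tau)\ge\sum_{\tau=0}^{t-1}\boldsymbol\mu\cdot\mathbf d(\tau)-t\theta-\frac{\log(1/\kappa)+\xi}\eta.\tag{14}$$

*On data with margin $A$, the mean relative gap is therefore at least $A-\theta-(\log(1/\kappa)+\xi)/(\eta t)$.*

*Proof.* Take $r=1$. By Proposition 2,

$$X_t=\frac{\Phi(0)}{\Phi(t)}\prod_{\tau<t}\frac{(1-u)e^{\eta\boldsymbol\mu\cdot\mathbf d(\tau)}}{Z(\tau)}$$

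is a supermartingale with $X_0=1$. Put $\xi=\log\sup_tX_t$; the tail bound is Ville's inequality. By Inequality 5, $\Phi(t)/\Phi(0)\le(N+1)/(\kappa N+1)\le1/\kappa$. Taking logarithms in $X_t\le e^\xi$ and applying Inequality 3 gives Inequality 14. □

Inequality 14 does not use separability. It needs only $\theta\le1$ in place of $\theta<A$, so it is a regret bound for arbitrary data.

To compare with Moreton's formulation, let a tolerance $\theta_0\in(0,A)$ be given. Use uniform mutation with $\eta=\theta_0/2$ and $u=m=\theta_0^2/10$. Then $\theta\le\theta_0/2$ and $\kappa\ge\theta_0/(65n)$. With probability at least $1-e^{-x}$, any fixed population with

$$N\ge150\,n/\theta_0^2\tag{15}$$

has mean relative gap at least $A-\theta_0$ for all $t\ge4\theta_0^{-2}\big(x+\log(65n/\theta_0)\big)$. With the same rates, Proposition 3 applies to a growing population that starts from equal counts with $N(0)\ge450\,rn^2/\theta_0^2$.

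For Winnow-MaxEnt from equal weights, Moreton's Equation 32 gives a time of order $\theta_0^{-2}\log n$. (The exponent $3/2$ stated after that equation is a slip: its numerator vanishes to second order at zero tolerance.) So sampling noise and the need to discover the targets cost only a logarithmic factor.

**Proposition 6.** *Under the conditions of Proposition 5, on data with margin $A$, every $\beta>0$ gives*

$$\mathbb EM(T)\le\frac{1+\log(1/\kappa)}{\eta\beta}+\frac{kT}{e\beta W}\,e^{-(A-\theta-\beta)W}.\tag{16}$$

*In particular, $\limsup_T\mathbb EM(T)/T\le ke^{-(A-\theta)W}$.*

*With a random teacher, also $\mathbb EM(T)/T\ge(p/2)e^{-AW}$. For $0<\beta\le A-\theta$, call a trial* deficient *if the current weights give some listed pair a relative gap below $A-\theta-\beta$. The expected fraction of deficient trials has limit superior at most $(2k/p)e^{-\beta W}$.*

*Proof.* Put $A'=A-\theta-\beta$. Proposition 5 at $t=M(T)$ gives

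$$\beta M(T)\le\sum_{\tau<M(T)}(a(\tau)-A')^++\frac{\log(1/\kappa)+\xi}\eta.$$

On any trial, a loser with relative gap $a$ is chosen with probability at most $e^{-aW}$, and

$$(a-A')^+e^{-aW}\le\frac{e^{-A'W}}{eW}.$$

Each trial therefore adds at most $ke^{-A'W}/(eW)$ to the expected sum. Since $\mathbb E\xi\le1$, Inequality 16 follows. Taking $\beta=1/W$ gives the long-run bound.

The lower bound is Inequality 13. By the same reasoning, a deficient trial produces an error with probability at least $(p/2)e^{-A'W}$. So the expected number of deficient trials is at most $(2/p)e^{A'W}\,\mathbb EM(T)$, and the long-run bound completes the proof. □

## 5 Limits on mutation and population size

In this section we no longer assume $\theta<A$. We first show that mutation is needed even when every constraint is present at the outset.

**Proposition 7.** *Let $D\ge1$ and $n\ge3$ be integers, let $0<\eta\le1$, and put $B=(n-2)/20$. Consider a growing population with no variation and any $\zeta$. Suppose it starts with $N_0$ copies of each constraint, where*

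$$1\le N_0\le B^{D/2}/30.$$

*There is a random teacher with two pairs and margin $A=1/(2D+1)$ such that, with probability above $1/2$, $M(T)/T$ has a positive limit and the mean relative gap tends to $0$.*

*Proof.* Use the pairs

$$\mathbf d^P=\left(\tfrac1D,-1,-\tfrac1D,\dots,-\tfrac1D\right),\qquad\mathbf d^R=(0,1,0,\dots,0).$$

We have $\boldsymbol\mu\cdot\mathbf d^R=\mu_2$ and $\boldsymbol\mu\cdot\mathbf d^P\le(1-\mu_2)/D-\mu_2$. The best margin is therefore $A$, attained at $\boldsymbol\mu=(1-A,A,0,\dots,0)$. Put $t_1=\lfloor D\log B/(2\eta)\rfloor$, which is at least $3$. The teacher presents $R$ with probability $p=1/(20t_1)$, and $P$ otherwise.

Consider first an auxiliary run of $t_1$ consecutive updates on $P$. We exclude three events.

1. Since $N_1(t)e^{-\eta t/D}$ is a martingale, it reaches $10N_0$ with probability at most $0.1$.
2. The number of copies of $C_3,\dots,C_n$ at time $t_1$ is binomial, with mean $\nu=20BN_0e^{-\eta t_1/D}\ge20N_0e^{\eta t_1/D}$. By Chernoff's bound, it falls below $\nu/2$ with probability at most $e^{-\nu/8}<0.09$.
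3. Some copy of $C_2$ survives to time $t_1$ with probability at most $N_0e^{-\eta t_1}\le e/30<0.1$.

The count in item 2 never increases. Outside these events it is therefore at least $N_1$ throughout, and so $\mathbf w\cdot\mathbf d^P\le0$ throughout.

Couple the real run to the auxiliary one for as long as all errors are on $P$. While $\mathbf w\cdot\mathbf d^P\le0$, the next error is on $R$ with probability at most $p/(p+(1-p)/2)\le2p$. Such a departure occurs during the first $t_1$ errors with probability at most $0.1$. So $C_2$ dies out in the real run with probability above $0.6$.

After that, $R$ has gap $0$, and updates on it change nothing. Errors on $R$ have limiting frequency $p/2$. The infinitely many errors on $P$ drive $N_1$ to infinity while no other count rises, so they have limiting frequency $0$. Both conclusions follow. □

On the same data, Winnow-MaxEnt with $\eta<2A$ makes $O(\log\log T)$ errors. So does the breeder with suitable uniform mutation, with high probability, from a population polynomial in $n$ and $1/A$.

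Mutation also cannot be too frequent, and the population cannot be too small. Part (i) below is a form of Eigen's (1971) error threshold. Part (ii) counts types by the usual device of tracing ancestry backwards.

**Proposition 8.** *Let $0<A\le1/2$. Consider a fixed population with uniform mutation and $u=m$, starting from clones. Suppose that either*

*(i) $m\ge8\eta A$ and $n\ge4$, or*

*(ii) $4+2mN\big(1+\log(2+1/m)\big)\le n/6$.*

*Then some teacher whose data have margin $A$ makes $\mathbb E\,a(t)\le0$ for all $t$.*

*Proof.* (i) Let $C_1$ be initially absent, and always present $\mathbf d=(A,-A,\dots,-A)$. Put $x=N_1/N$. Since $Z\ge e^{-\eta A}$, the conditional mean of the next value of $x$ is at most

$$(1-m)e^{2\eta A}x+m/n\le e^{-3m/4}x+m/n\le(1-m/2)x+m/n.$$

By induction, $\mathbb Ex\le2/n\le1/2$ at every error. The relative gap is $A(2x-1)$, which proves the claim.

(ii) When at most $n/4$ types are present, the teacher sets $d_i=-1$ on those types and $d_i=1$ on the rest, so that $a=-1$. Otherwise the teacher sets every $d_i=1/2$, so that $a=1/2$. Uniform $\boldsymbol\mu$ has margin $1/2$ on all these pairs. In both cases all living copies have equal fitness, so parents are chosen uniformly.

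Fix generation $t$. Let $y_b$ be the number of its ancestors $b$ generations earlier. Let $x_b\le y_b$ count those ancestors which are linked to it by faithful copies only. Every type present is either the founding type or the type of a mutant counted by some $x_b$. Whether an individual is a mutant is independent of whether it is counted. Hence

$$\mathbb E(\text{number of types})\le1+m\sum_{b<t}\mathbb Ex_b,\qquad\mathbb Ex_{b+1}\le(1-m)\mathbb Ex_b.\tag{17}$$

For $N\ge2$, put $z_b=(y_b-1)/(N-1)$. Uniform choice of parents gives

$$\mathbb E(z_{b+1}\mid z_b)=1-(1-1/N)^{y_b-1}\le1-e^{-z_b}\le\frac{2z_b}{2+z_b}.$$

The last function is concave and increasing, and $z_0=1$. By induction, $\mathbb Ez_b\le2/(b+2)$. Thus $\mathbb Ex_b\le1+2N/(b+2)$, which is also true for $N=1$.

Split the sum in Inequality 17 at $G=\lceil1/m\rceil$. After multiplication by $m$, the terms with $b<G$ contribute at most $2+2mN\log(2+1/m)$. The remaining terms contribute at most $1+2N/(G+2)\le1+2mN$. By hypothesis, then, the expected number of types is at most $n/6$.

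So more than $n/4$ types are present with probability at most $2/3$, and $\mathbb E\,a(t)\le\frac23\cdot\frac12-\frac13=0$. □

Suppose $\eta\le A\le1/2$ and $n\ge48$. Avoiding case (i) requires $m<8A^2$. Since $m(1+\log(2+1/m))$ increases with $m$, avoiding case (ii) as well requires

$$N=\Omega\!\left(\frac n{A^2\log(1/A)}\right).$$

Inequality 15, with $\theta_0=A/2$, shows that $N\ge600n/A^2$ suffices for a positive mean relative gap against every teacher. The smallest adequate population is thus determined to within a factor of order $\log(1/A)$.

## 6 Discussion

Earlier convergence results for error-driven learning in Harmonic Grammar concern weights that are stored as numbers (Boersma and Pater, 2016; Magri, 2016; Moreton, 2019). For such weights, Inequality 10 is essentially the multiplicative-weights guarantee of Freund and Schapire (1999), and no novelty is claimed for that case. The idea of reviving weak competitors by sharing weight is due to Herbster and Warmuth (1998), and mutation plays that role here. What is added is the guarantee for random finite populations, the two-sided error counts in terms of trials, and the population thresholds.

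The closest work on finite populations comes from distributed computing, with reproduction rules that differ in detail from those of §3. Celis et al. (2017) obtain average regret $O(\theta)$ for an imitation process with uniform exploration. They assume stationary Bernoulli rewards, a population of roughly $n^{O(1/\theta^2)}$, and a horizon polynomial in the population size. Lazarsfeld and Alistarh (2023) treat imitation without mutation, and their bound for adversarial rewards holds for a number of rounds logarithmic in the population size. Both papers couple the population to its infinite-population limit and pay for the accumulating coupling error. Proposition 2 needs no such coupling. As a result, Inequality 14 holds against an adaptive teacher and for all time, with a population of $O(n/\theta^2)$ under uniform mutation, and it extends to local mutation.

Two limitations remain. One is that most offspring must be faithful copies. The simulations in Moreton (2019, §8) mate every breeder and use a mutation probability of $0.25$, so they are not covered. Proposition 8 shows that some restriction on the variation rate is unavoidable in the worst case. The other is that Moreton's Subtree Schema is covered only after restriction to a finite set of trees in which the targets are reachable. There our lower bound on $\rho$ falls exponentially with mutational distance, and whether recombination can provably reduce that cost is open.

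## References

Boersma, P. and J. Pater (2016). Convergence properties of a gradual learning algorithm for Harmonic Grammar. In J. J. McCarthy and J. Pater (Eds.), *Harmonic Grammar and Harmonic Serialism*, pp. 389–434. Equinox.

Celis, L. E., P. M. Krafft, and N. K. Vishnoi (2017). A distributed learning dynamics in social groups. In *Proceedings of PODC 2017*. arXiv:1705.03414.

Chao, M. T. and W. E. Strawderman (1972). Negative moments of positive random variables. *Journal of the American Statistical Association 67*, 429–431.

Eigen, M. (1971). Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften 58*, 465–523.

Fisher, R. A. (1930). *The genetical theory of natural selection*. Clarendon Press.

Freund, Y. and R. E. Schapire (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior 29*, 79–103.

Herbster, M. and M. K. Warmuth (1998). Tracking the best expert. *Machine Learning 32*, 151–178.

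Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Lazarsfeld, J. and D. Alistarh (2023). Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning 2*, 285–318.

Magri, G. (2016). Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison. *Phonology 33*.

Moreton, E. (2019). Constraint breeding during on-line incremental learning. In *Proceedings of the Society for Computation in Linguistics*, Volume 2.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
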